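# On Exact Asymptotics for Deconvolution of Dirichlet-Laplace Mixtures, with Crystallization in Dimensions 1, 8 and 24

Claude

*Autonomous unpublished manuscript*

## Sull'Asintotica Esatta nella Deconvoluzione di Miscugli Dirichlet-Laplace, con Cristallizzazione in Dimensione 1, 8 e 24

**Abstract** We determine the first-order behaviour of the Dirichlet-Laplace posterior in deconvolution on $\mathbb R^d$. The true mixing distribution is any non-singular law on a cube, on which the base measure has a density bounded below. The error law is known, has an algebraically decreasing characteristic function, and is smooth away from the origin, with regular tails. The posterior number of clusters is asymptotic to a constant times a power of $n/\log n$. We find this constant, the limiting density of the clusters, and the leading constants of the Hellinger error and of the log marginal likelihood ratio, all in terms of one quadrature constant. In dimensions 1, 8 and 24 that constant is explicit and the posterior crystallizes: its clusters have locally equal weights and locally form the lattice $\mathbb Z$, $E_8$ or the Leech lattice. In these dimensions, for square-integrable mixing densities, we also obtain the exact constant of the $L^2$ deconvolution error.

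**Abstract** *Per distribuzioni misturanti non singolari su un cubo ed errori regolari con funzione caratteristica a decadimento algebrico, si determina l'asintotica esatta del numero di gruppi, dell'errore di Hellinger e del logaritmo del rapporto di verosimiglianza marginale. In dimensione 1, 8 e 24 i gruppi si dispongono localmente sui reticoli $\mathbb Z$, $E_8$ e di Leech.*

**Key words:** crystallization, deconvolution, Dirichlet-Laplace mixtures, exact constants, number of clusters

## 1 Introduction

Let $X$ and $\varepsilon$ be independent random vectors in $\mathbb R^d$, and suppose that we only see a sample $Y^{(n)}=(Y_1,\dots,Y_n)$ of

$$Y=X+\varepsilon .$$

The law of $\varepsilon$ is known. The density of $X$ is a location mixture $f_{0X}=G_0*\psi$ of a Laplace kernel $\psi$, and the mixing distribution receives a Dirichlet process prior. We ask how far a posterior draw is from the truth, and what such a draw looks like.

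The first question was posed for this model, with $d=1$, by Scricciolo [22]. She treated it through an inversion inequality for algebraically decreasing characteristic functions, and asked for rates under errors with unbounded support and under general $G_0$. Wasserstein rates for the mixing distribution are given in [16, 12, 23], and for an unknown kernel scale in [2]. Without error, Gao and van der Vaart [12] prove the Hellinger rate $(\log n/n)^{3/8}$ and a Wasserstein rate of nearly $n^{-1/8}$. Rousseau and Scricciolo [20] reach nearly $n^{-2/5}$ and $n^{-1/5}$ by using a Dirichlet mixture of normals as prior for the mixing distribution. These posterior results are upper bounds with unspecified constants. Work on the second question has concentrated on finite true mixtures. There the number of clusters is inconsistent [15] and, for smooth kernels and a large enough concentration parameter, has the order $\log n$ that it has under the prior [1].

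We answer both questions to first order, for every non-singular $G_0$ on a cube and for the errors of Definition 1, which include the Laplace, gamma and Linnik laws. The simplest case is $d=1$ with no error and Laplace scale $\sigma$. If $g_0$ is the density of the absolutely continuous part of $G_0$, the posterior number of clusters is then asymptotic to

$$\Big(\frac{n}{72\,\sigma^4\log n}\Big)^{1/5}\int g_0^{2/5}f_{0X}^{-1/5}.$$

Near most points the clusters are equally spaced and have equal weights, although the prior favours a few atoms with very unequal weights. In dimensions 8 and 24, equal spacing is replaced by $E_8$ and by the Leech lattice.

The reason is that each atom costs a fixed multiple of $\log n$ in log prior probability, while the random part of the log-likelihood is of smaller order. Hence the posterior concentrates on near-minimizers of a deterministic quantization problem. The main work is to solve that problem for an arbitrary $G_0$, and to prove a prior mass bound with the exact constant in the exponent.

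Several ideas come from elsewhere. The form of the limiting density is that of Zador's theorem [14] and of asymptotically optimal quadrature on the line [19]; see [7] for orders of quantization errors in related norms. The lower bound through stationary blow-up limits follows Sandier and Serfaty [21]. The lattices enter through the linear programming bound of Cohn and Kumar [5] and the auxiliary functions of Cohn *et al.* [6], combined with a heat kernel representation as in [18].

Sect. 2 states the results, Sect. 3 discusses their scope, and the Appendix contains the proofs.

## 2 Results

Fix $a,\sigma>0$, let $\Theta=[-a,a]^d$, and let $\psi(x)\propto e^{-|x|/\sigma}$. With $\hat f(t)=\int e^{it\cdot x}f(x)\,dx$, we have $\hat\psi(t)=(1+\sigma^2|t|^2)^{-(d+1)/2}$. Writing $\mathfrak D_\gamma$ for the Dirichlet process with base measure $\gamma$, the model is:

- $G\sim\mathfrak D_\gamma$;
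- given $G$, the locations $\theta_1,\dots,\theta_n$ are iid $G$;
- $Y_i=\theta_i+e_i+\varepsilon_i$, where the $e_i\sim\psi$ and the errors $\varepsilon_i$ are independent of each other and of the rest.

Let $K$ be the density of $e_1+\varepsilon_1$, and put $f_X=G*\psi$ and $f_Y=G*K$. The set $S_n=\{\theta_1,\dots,\theta_n\}$ consists of the cluster locations, so $\#S_n$ is the number of clusters. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

**Definition 1.** The error law, with characteristic function $\phi_\varepsilon$, is *regular of degree* $\alpha\ge0$ if

(i) $|t|^\alpha|\phi_\varepsilon(t)|\to B_\varepsilon\in(0,\infty)$ as $|t|\to\infty$;

(ii) on $\mathbb R^d\setminus\{0\}$ it has a $C^\infty$ density $f_\varepsilon$, and for some $R$ we have $\int_{|x|>R}|\partial^jf_\varepsilon|^2/f_\varepsilon<\infty$ for all multi-indices $j$, with $0/0=0$.

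*Remark 1.* Condition (i) is the one used in [22], and it allows zeros of $\phi_\varepsilon$. Regular laws include:

- $\varepsilon=0$, with $\alpha=0$;
- the Laplace law $\phi_\varepsilon(t)=(1+b^2|t|^2)^{-1}$ in any dimension, with $\alpha=2$;
- for $d=1$, the Linnik law of index $\alpha$ and the gamma law of shape $\alpha$;
- a gamma density multiplied by a smooth compactly supported cutoff equal to one near the origin, and renormalized.

**Definition 2.** For $s>d/2$ and a finite measure $\mu$ on $\mathbb R^d/\mathbb Z^d$, let

$$\mathcal E_s(\mu)=\sum_{z\in\mathbb Z^d\setminus\{0\}}|2\pi z|^{-2s}\,|\hat\mu(2\pi z)|^2 .$$

The *quadrature constant* $q_s$ is the infimum of $J^{2s/d}\mathcal E_s(\mu)$ over $J\ge1$ and probability measures $\mu$ supported on at most $J$ points.

Lemma 2 shows that $q_s>0$. The following assumption is in force throughout.

**(A)** The error is regular of degree $\alpha$. The measure $\gamma$ is finite, is carried by $\Theta$, and has a density bounded away from zero there. The data are iid from $f_{0Y}=G_0*K$, where $G_0$ is a probability measure on $\Theta$ whose absolutely continuous part has density $g_0$ with $\int g_0>0$.

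Set

$$k=d+1+\alpha,\qquad B=\sigma^{-(d+1)}B_\varepsilon,\qquad r=\frac d{2k+d},\qquad h=\Big(\frac{\log n}n\Big)^{1/(2k+d)},$$

$$\lambda(x)=\Big(\frac{kB^2q_k}{d\,r}\,\frac{g_0(x)^2}{f_{0Y}(x)}\Big)^{r},\qquad C_0=\int_\Theta\lambda\in(0,\infty). \tag{1}$$

Products of powers of $g_0$ and $\lambda$ are taken to be zero where $g_0=0$. We write $\to_\Pi$ when the posterior probability of every neighbourhood of the limit tends to one in probability under $f_{0Y}$.

**Theorem 1.** *Under* (A), *in every dimension:*

(i) $h^d\sum_{x\in S_n}\delta_x\to_\Pi\lambda(x)\,dx$ *weakly. In particular,* $(\log n/n)^{r}\,\#S_n\to_\Pi C_0$.

(ii) $h^{-2k}\int(\sqrt{f_Y}-\sqrt{f_{0Y}})^2\to_\Pi d\,rC_0/(4k)$.

(iii) *In probability,*
$$\frac{h^d}{\log n}\,\log\int\prod_{i=1}^n\frac{f_Y}{f_{0Y}}(Y_i)\,d\mathfrak D_\gamma(G)\to-\frac{d\,C_0}{2k}.$$

None of the limits depends on $\gamma$. We next describe the posterior at the scale of single clusters.

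**Definition 3.** A lattice $\Lambda\subset\mathbb R^d$ of covolume one is *sharp* if for every $p(x)=e^{-b|x|^2}$, $b>0$, there is a continuous positive definite function $f\le p$ with $|f(x)|\lesssim(1+|x|)^{-d-1}$ and
$$p(0)-f(0)+\int f=\sum_{x\in\Lambda}p(x).$$

For $d=1,2,8,24$, let $\Lambda_d$ be $\mathbb Z$, the triangular lattice, $E_8$ and the Leech lattice, scaled to covolume one. For $d=8,24$, Cohn *et al.* [6] construct Schwartz functions $f\le p$ with $\hat f\ge0$, with $f=p$ on $\Lambda_d\setminus\{0\}$, and with $\hat f=0$ on $2\pi\Lambda_d^*\setminus\{0\}$, where $\Lambda_d^*$ is the dual lattice. By Poisson summation these two lattices are sharp. So is $\mathbb Z$; see [5] and Remark 3. Sharp Gaussian minorants for the triangular lattice are announced in the preprint [17]. We do not rely on it, and state the planar case conditionally.

Where $g_0(x)>0$, let $\ell(x)=h\lambda(x)^{-1/d}$ and define the magnified measures

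$$\mu^x(A)=\frac{G(x+\ell(x)A)}{g_0(x)\ell(x)^d},\qquad \nu^x(A)=\#\big(S_n\cap(x+\ell(x)A)\big).$$

Let $\mathsf d$ be a bounded metric for vague convergence, and let $\mathcal L$ be the set of counting measures of isometric copies of $\Lambda_d$.

**Theorem 2.** *Assume* (A) *and* $d\in\{1,8,24\}$. *Then* $q_s=\sum_{z\in\Lambda_d^*\setminus\{0\}}|2\pi z|^{-2s}$ *for all* $s>d/2$, *and*

$$\int_{\{g_0>0\}}\ \inf_{L\in\mathcal L}\big[\mathsf d(\mu^x,L)+\mathsf d(\nu^x,L)\big]\,dx\ \to_\Pi\ 0 .$$

*The same holds for* $d=2$ *provided that* $\Lambda_2$ *is sharp.*

For the deconvolution error we use the Sobolev norms

$$\|u\|_{-s}^2=(2\pi)^{-d}\int|\hat u(t)|^2(\sigma^{-2}+|t|^2)^{-s}\,dt .$$

Note that $\|f_X-f_{0X}\|_2=\sigma^{-(d+1)}\|G-G_0\|_{-(d+1)}$.

**Theorem 3.** *Assume* (A), *and let* $G_0$ *be absolutely continuous with* $g_0\in L^2$. *Let* $d/2<s\le k$ *and* $c_s=q_s\int g_0^2\lambda^{-2s/d}$. *There is* $C<\infty$ *such that, for every* $\eta>0$, *the posterior probability of*

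$$c_s-\eta\le h^{-2s}\|G-G_0\|_{-s}^2\le C$$

*tends to one in probability. In particular,* $\|f_X-f_{0X}\|_2$ *has exact order* $h^{d+1}$. *In the cases covered by Theorem 2,* $h^{-2s}\|G-G_0\|^2_{-s}\to_\Pi c_s$.

On the line, $q_s=2\zeta(2s)/(2\pi)^{2s}$ and $h=(\log n/n)^{1/(2\alpha+5)}$. Let $W_1$ denote the Wasserstein distance.

**Corollary 1.** *Under the assumptions of Theorem 3, with* $d=1$,

$$h^{-4}\|f_X-f_{0X}\|_2^2\to_\Pi\frac1{720\,\sigma^4}\int\frac{g_0^2}{\lambda^4},\qquad h^{-1}W_1(G,G_0)\to_\Pi\frac14\int\frac{g_0}{\lambda}.$$

These assertions follow from Lemma 4, which describes the near-minimizers of a deterministic functional, and Lemma 8, which shows that the posterior concentrates on them.

*Remark 2.* For Laplace errors, Corollary 1 gives the exact $L^2$ rate $(\log n/n)^{2/9}$. The corollary also shows that Proposition 1 of [22] cannot hold as stated. That proposition asserts the $L^2$ rate $(\log n/n)^{3/8}$ for $f_X$ under every compactly supported error. For uniform $G_0$ and the last example of Remark 1, the exact exponent is $2/(2\alpha+5)$, which is below $3/8$ when $\alpha>1/6$.

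## 3 Final remarks

Under (A), the Dirichlet-Laplace posterior acts as an optimal quantizer of $G_0$. Its leading error comes from discretization, and the data enter the limits only through $g_0$ and $f_{0Y}$. The number of clusters measures the resolution that the sample permits, and should not be read as a number of subpopulations.

The results have several limits. The parameter set is compact and the scale $\sigma$ is fixed. Supersmooth errors and the uniform error are excluded. Theorem 2 asserts local order around most points, and says nothing about long-range order. Outside the dimensions of that theorem we do not know $q_k$ or the local pattern. Finally, we give no speed for the convergence. We expect it to be slow, since the deterministic terms exceed the random ones only by logarithmic factors.

## Appendix

Put $m=\lceil k\rceil+1$, $M=\gamma(\Theta)$, $q=q_k$ and $N=h^{-d}$. Then $nh^{2k}=N\log n$ and $\log N\sim r\log n$. We write $\mu(f)=\int f\,d\mu$, $\mathrm{Leb}$ or $|\cdot|$ for Lebesgue measure, and $\varphi_\tau$ for the $N(0,\tau I)$ density. Define

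$$\mathrm{KL}(G)=\int f_{0Y}\log\frac{f_{0Y}}{G*K},\qquad \Phi_n(G,S)=h^{-2k}\mathrm{KL}(G)+rh^d\,\#S,\qquad \Phi^*=\frac{dC_0}{2k}.$$

For $A\ge0$, with $0\cdot\infty=0$, calculus gives

$$\min_{y\ge0}\Big(\tfrac12Ay^{-2k/d}+ry\Big)=\frac d{2k}\,y_A,\qquad y_A=\Big(\frac{kA}{d\,r}\Big)^r. \tag{2}$$

The only minimizer is $y_A$, where the first term equals $d\,r\,y_A/(2k)$. For $A=B^2qg_0^2/f_{0Y}$ we have $y_A=\lambda$.

Since $\log\psi$ is Lipschitz, so is $\log K$. Hence, uniformly in $y\in\mathbb R^d$, in $\theta$ in a compact set, and in probability measures $G,G'$ on $\Theta$,

$$K(y-\theta)\asymp K(y)\asymp (G*K)(y),\qquad\Big|\log\frac{G*K}{G'*K}(y)\Big|\lesssim W_1(G,G'). \tag{3}$$

As $k>d/2+1$, we have $\|G-G'\|_{-k}\lesssim W_1(G,G')$. Conversely, by compactness, $W_1(G,G')\to0$ uniformly as $\|G-G'\|_{-k}\to0$.

The first lemma replaces an inversion inequality by an asymptotic identity. Let $\mathcal H$ be the space of real $v\in H^{-k}$ supported in $\Theta$, and let $I(v)=\int(K*v)^2/f_{0Y}$.

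**Lemma 1.** *On* $\mathcal H$ *we have* $I(v)\asymp\|v\|_{-k}^2$. *If* $v_n\to0$ *weakly in* $\mathcal H$, *then along a subsequence there is a finite measure* $e$ *on* $\Theta$ *such that, for all real* $\rho\in C_c^\infty$,

$$\|\rho v_n\|_{-k}^2\to\int\rho^2\,de,\qquad I(v_n)\to B^2\int f_{0Y}^{-1}\,de .$$

*Proof.* We first show that $\int_{|x|>\delta}|\partial^jK|^2/K<\infty$ for all $\delta>0$ and $j$. Split the error law by smooth cutoffs into a part in $\{|x|\le\delta/2\}$, a $C_c^\infty$ density, and a density $f_3$ supported in $\{|x|>R\}$. On $\{|x|>\delta\}$ the first two parts contribute $O(\psi)=O(K)$ to $\partial^jK$. For the third, Cauchy–Schwarz gives $(\psi*\partial^jf_3)^2\le K\cdot\psi*(|\partial^jf_3|^2/f_\varepsilon)$, and Definition 1(ii) applies.

Let $w\in\mathcal H$, and let $U$ be at distance at least $2\delta$ from its support. For $y\in U$, $(K*w)(y)$ is the value of $w$ on $K(y-\cdot)$, cut off within distance $\delta$ of $y$ and away from $\Theta$. Bound it by $\|w\|_{-m}$ times the $H^m$ norm of this test function. Integrating in $y$ and using (3) gives

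$$\int_U(K*w)^2/f_{0Y}\le C_\delta\|w\|_{-m}^2. \tag{4}$$

Together with $|\hat K(t)|\lesssim(1+|t|)^{-k}$, this proves $I(v)\lesssim\|v\|_{-k}^2$.

Now let $v_n\to0$ weakly. By Rellich's theorem, $\|v_n\|_{-k-1}\to0$. Put $P=(\sigma^{-2}-\Delta)^{-k/2}$, and pass to a subsequence along which $|Pv_n|^2dx\to e$ and $|K*v_n|^2dx\to e'$ vaguely. The commutator $[P,\rho]$ has order $-k-1$, so $\|P(\rho v_n)-\rho Pv_n\|_2\to0$. This gives the first limit and shows that $e$ is carried by $\Theta$. Bounded frequencies contribute nothing in the limit, and $|t|^k|\hat K(t)|\to B$. Therefore

$$\|K*(\rho v_n)\|_2^2\to B^2\int\rho^2de .$$

By (4) with $w=v_n$, the measure $e'$ is carried by $\Theta$, its mass is $B^2e(\Theta)$, and $I(v_n)\to\int f_{0Y}^{-1}de'$. If $\rho=1$ near a compact set $E$, then (4) with $w=(1-\rho)v_n$ gives $e'(E)\le B^2\int\rho^2de$. Hence $e'\le B^2e$, and equality of the masses yields $e'=B^2e$.

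Finally, suppose that $\|v_n\|_{-k}=1$ and $I(v_n)\to0$. A weak limit point $v$ satisfies $K*v=0$. The entire function $\hat v$ then vanishes on a real neighbourhood of the origin, so $v=0$. The two limits just proved give $e(\Theta)=1$ and $e=0$, a contradiction. ☐

By (3) and Taylor expansion, $\mathrm{KL}(G)\asymp\|G-G_0\|^2_{-k}$. Moreover, as this quantity tends to zero,

$$\mathrm{KL}(G)\sim\tfrac12I(G-G_0),\qquad\int(\sqrt{f_Y}-\sqrt{f_{0Y}})^2\sim\tfrac14I(G-G_0). \tag{5}$$

We turn to the problem seen at scale $h$. A *stationary pair of intensity* $y$ is a jointly stationary pair $(\mu,\nu)$, where $\nu$ is a point process on $\mathbb R^d$ of finite intensity $y$, possibly with multiple points, and $\mu$ is a random measure carried by the points of $\nu$. For $c\ge0$, put

$$V_s(\mu,c)=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}\,\mathbb E(\mu(\varphi_\tau)-c)^2\,d\tau .$$

**Lemma 2.** *Let* $s>d/2$. *Then* $q_s>0$, *and* $V_s(\mu,c)\ge q_sc^2y^{-2s/d}$ *for every stationary pair of intensity* $y$.

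*Proof.* Given $J$ points on the torus, divide it into equal cubes, at least $2J$ and at most $O(J)$ in number. A sum of rescaled bumps on the empty cubes vanishes at the points, has integral $\gtrsim1$, and has $H^s$ norm $\lesssim J^{s/d}$. By duality, $q_s>0$.

Assume that $V_s(\mu,c)<\infty$. Then $\mu$ has locally finite second moments. By the Bochner–Schwartz theorem there is a measure $\Sigma$ with $\mathbb E|\mu(f)-c\int f|^2=\int|\hat f|^2d\Sigma$ for Schwartz $f$, and $V_s(\mu,c)=\int|t|^{-2s}d\Sigma$. In particular $\Sigma(\{0\})=0$, so $\mu$ has mean $c\,\mathrm{Leb}$.

Take $0\le\chi\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot+z)=1$ and support of volume at most $1+\delta$. Let $\mu_L$ be the projection on the torus of the measure $\chi\cdot L^{-d}\mu(L\,\cdot)$. Its number of atoms $J_L$ has mean at most $(1+\delta)yL^d$, and

$$\mathbb E\big|\hat\mu_L(2\pi z)-c1_{\{z=0\}}\big|^2=\int|\hat\chi(2\pi z+Lt)|^2d\Sigma(t).$$

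Thus the mass $a_L$ of $\mu_L$ tends to $c$ in $L^2$ as $L\to\infty$. Also,

$$L^{2s}\,\mathbb E\,\mathcal E_s(\mu_L)=\int\Xi(Lt)|t|^{-2s}d\Sigma(t),\qquad \Xi(\xi)=\sum_{z\ne0}\frac{|\xi|^{2s}}{|2\pi z|^{2s}}|\hat\chi(\xi+2\pi z)|^2 .$$

Parseval's identity gives $\sum_z|\hat\chi(\xi+2\pi z)|^2\le1$. Since $\hat\chi$ decays rapidly, $\Xi$ is bounded and has upper limit at most one at infinity. Hence $\limsup L^{2s}\mathbb E\,\mathcal E_s(\mu_L)\le V_s(\mu,c)$.

By definition, $q_sa_L^2\le\mathcal E_s(\mu_L)J_L^{2s/d}$. With $p=d/(2s+d)$, Hölder's inequality gives
$$\mathbb E(q_sa_L^2)^p\le(\mathbb E\,\mathcal E_s(\mu_L))^p(\mathbb EJ_L)^{1-p}.$$
Let $L\to\infty$ and then $\delta\to0$. ☐

**Lemma 3.** *Suppose that* $\Lambda=\Lambda_d$ *is sharp, where* $d\in\{1,2,8,24\}$. *Then* $q_s$ *has the value stated in Theorem 2. If a stationary pair of intensity one has* $V_k(\mu,1)=q_k$, *then* $V_s(\mu,1)=q_s$ *for all* $s>d/2$, *and almost surely* $\mu=\nu\in\mathcal L$.

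*Proof.* Consider a pair of intensity one for which $\mu$ has mean $\mathrm{Leb}$ and locally finite second moments. Define the pair measure
$$\mathcal C(A)=\mathbb E\int_{[0,1)^d}\mu(x+A)\,\mu(dx).$$
By Cauchy–Schwarz, $\mathcal C$ is uniformly bounded on unit cubes. If $y'\le1$ is the intensity of the atoms of $\mu$, then

$$0\le\mathbb E\sum_{x\in[0,1)^d:\ \mu(\{x\})>0}(\mu(\{x\})-1)^2=\mathcal C(\{0\})-2+y'. \tag{6}$$

So $\mathcal C(\{0\})\ge1$.

Let $p=\varphi_{2\tau}$, and let $f$ be the corresponding multiple of the function in Definition 3. The integral of $f(x-x')$ against $(\mu-\mathrm{Leb})^{\otimes2}$ over $[0,L]^{2d}$ is nonnegative. Taking expectations, dividing by $L^d$ and letting $L\to\infty$ gives $\mathcal C(f)\ge\int f$. Therefore

$$1+\mathbb E(\mu(\varphi_\tau)-1)^2=\mathcal C(p)\ge(p-f)(0)+\int f=\sum_{x\in\Lambda}p(x)=\sum_{z\in\Lambda^*}e^{-\tau|2\pi z|^2}. \tag{7}$$

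Integration in $\tau$ gives $V_s(\mu,1)\ge\sum_{z\in\Lambda^*\setminus\{0\}}|2\pi z|^{-2s}$. Applied to uniformly translated periodic measures, rescaled to intensity one, this bounds $q_s$ from below. Lemma 2, applied to a uniform translate of $\Lambda$, gives the reverse bound.

If $V_k(\mu,1)=q_k$, then (7) is an equality for almost every $\tau$, hence for all $\tau$. This proves $V_s(\mu,1)=q_s$. By uniqueness of Laplace transforms, $\mathcal C$ and the counting measure of $\Lambda$ have the same image under $x\mapsto|x|^2$. In particular $\mathcal C(\{0\})=1$, and (6) shows that $\mu=\nu$ is the counting measure of a set $Z$. Moreover, almost surely every distance within $Z$ is the length of a vector of $\Lambda$.

We finish as in the uniqueness argument of [4]. Scale space so that $\Lambda$ becomes an even lattice of determinant $2,3,1,1$ for $d=1,2,8,24$. These are the smallest determinants of even lattices of these ranks. The minimizer is unique, provided that for $d=24$ it has no vector of squared length $2$ [8].

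By polarization, the differences of points of $Z$ generate an even lattice of rank at most $d$. Its translate $\bar Z\supseteq Z$ therefore has density at most that of $\Lambda$. Both $Z$ and $\bar Z$ are stationary, and the intensity of $Z$ is the density of $\Lambda$. Hence, almost surely, $Z=\bar Z$ and this set has the density of $\Lambda$. The classification gives $\mu\in\mathcal L$. ☐

*Remark 3.* Here is a short version of the construction in [5] showing that $\mathbb Z$ is sharp. Let $s_i=\lceil i/2\rceil^2$ and $P_j(x)=\prod_{i>j}(1-x^2/s_i)$. Each $P_j$ is a characteristic function, because $\prod_{i>l}(1-x^2/i^2)$ is that of the density proportional to $\cos^{2l}(t/2)$ on $[-\pi,\pi]$. Let $T_j=\sum_{i>j}\xi_i$, with independent exponential variables $\xi_i$ of rate $s_i$, and put

$$A_j(x)=P_j(x)\,\mathbb E\big[e^{x^2(T_j-b)};\,T_j\le b\big].$$

Integrating out $\xi_j$ gives $A_j-A_{j-1}=\mathbb P(T_j\le b<T_{j-1})P_j$. Also $A_j(x)\to p(x)=e^{-bx^2}$. So $f=p-A_0$ is positive definite, with spectrum in $[-2\pi,2\pi]$. Since $0\le A_0(x)\le(\sin\pi x/\pi x)^2$, we have $f\le p$, with equality at the nonzero integers, and $f(x)=O(x^{-2})$. As $\hat f$ is continuous, it vanishes on $2\pi\mathbb Z\setminus\{0\}$. Poisson summation now gives the identity in Definition 3.

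The next lemma is deterministic, and it also holds along subsequences of $n$.

**Lemma 4.** *Let* $G_n$ *be probability measures on* $\Theta$, *and let* $S_n\subset\Theta$ *be finite sets with* $G_n(\Theta\setminus S_n)\to0$. *Then* $\liminf\Phi_n(G_n,S_n)\ge\Phi^*$. *If* $\Phi_n(G_n,S_n)\to\Phi^*$, *then the limits and bounds in Theorem 1(i), (ii), Theorems 2 and 3 and Corollary 1 hold along* $(G_n,S_n)$, *under their respective hypotheses.*

*Proof.* We pass to subsequences freely, and assume that $\Phi_n$ has a finite limit. Then $v_n=h^{-k}(G_n-G_0)$ is bounded in $\mathcal H$ and converges weakly to some $v$. Let $e$ be the measure that Lemma 1 attaches to $v_n-v$, and let $\varsigma$ be the weak limit of $h^d\sum_{x\in S_n}\delta_x$. By (5),

$$\lim\Phi_n=\tfrac12I(v)+\tfrac12B^2\int f_{0Y}^{-1}de+r\varsigma(\Theta). \tag{8}$$

*Step 1: blow-up.* For $x$ uniform on $\Theta$, put $\mu_{n,x}(A)=h^{-d}G_n(x+hA)$ and $\nu_{n,x}(A)=\#(S_n\cap(x+hA))$. For $f\ge0$,

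$$\int_\Theta\mu_{n,x}(f)\,dx\le\int f,\qquad\int_\Theta\nu_{n,x}(f)\,dx\le h^d\#S_n\int f. \tag{9}$$

So $(x,\mu_{n,x},\nu_{n,x})$ is tight for the vague topology, and converges in law to some $(x,\mu,\nu)$. The part of $G_n$ outside $S_n$ contributes at most $G_n(\Theta\setminus S_n)\int f$ to the first integral in (9). Hence $\mu$ is carried by the points of $\nu$.

Translating both measures by $z$ amounts to moving $x$ by $hz$. Therefore, conditionally on almost every $x$, $(\mu,\nu)$ is a stationary pair. By Fatou's lemma its intensity $y(x)$ satisfies $y(x)\,dx\le\varsigma$. Write $\mathbb E_x$ for the conditional expectation, and $V_s(x)$ for $V_s(\mu,g_0(x))$ under the conditional law.

We use two extensions of this convergence. Since the law of $x$ is fixed, Lusin's theorem allows bounded test functions that are measurable in $x$ and continuous in the measures. Since (9) controls the tails, $\mu_{n,x}(\varphi_\tau)$ converges jointly in law to $\mu(\varphi_\tau)$.

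*Step 2: lower bound.* For all $u$ and $s>0$,

$$h^{-2s}\|u\|_{-s}^2=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}e^{-h^2\tau/\sigma^2}\|u*\varphi_{h^2\tau}\|_2^2\,d\tau. \tag{10}$$

Take $s=k$ and $u=\rho(G_n-G_0-h^kv)$, and fix $\tau$. Then:

- $h^k(\rho v)*\varphi_{h^2\tau}\to0$ in $L^2$, by dominated convergence on the Fourier side;
- $(\rho G_0)*\varphi_{h^2\tau}\to\rho g_0$ almost everywhere;
- $(\rho G_n)*\varphi_{h^2\tau}(x)-\rho(x)\mu_{n,x}(\varphi_\tau)\to0$ in $L^1$.

Thus

$$\liminf\|u*\varphi_{h^2\tau}\|_2^2\ge\int_\Theta\rho(x)^2\,\mathbb E_x(\mu(\varphi_\tau)-g_0(x))^2dx. \tag{11}$$

Fatou's lemma in (10), followed by Lemma 2, gives
$$e\ge V_k(x)\,dx\ge qg_0^2y^{-2k/d}dx.$$
By (8) and (2), $\lim\Phi_n\ge\Phi^*$.

*Step 3: equality.* If $\lim\Phi_n=\Phi^*$, every inequality used is an equality. So

$$v=0,\qquad y=\lambda,\qquad\varsigma=\lambda\,dx,\qquad e=V_k(x)\,dx,\qquad V_k=qg_0^2\lambda^{-2k/d}.$$

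This gives Theorem 1(i), and with (2) and (5) it gives (ii).

Where $g_0(x)>0$, rescale the pair to intensity one and mean one. This divides $V_s$ by $g_0^2\lambda^{-2s/d}$. If $\Lambda_d$ is sharp, Lemma 3 shows that both rescaled measures equal one element of $\mathcal L$, and that $V_s=q_sg_0^2\lambda^{-2s/d}$. The integrand in Theorem 2 is a bounded function of $(x,\mu_{n,x},\nu_{n,x})$, is continuous in the measures, and vanishes at the limit. Its integral therefore tends to zero.

*Step 4: Sobolev norms.* Let $G_0=g_0\,dx$ with $g_0\in L^2$. Put
$$a_n(\tau)=e^{-h^2\tau/\sigma^2}\|(G_n-G_0)*\varphi_{h^2\tau}\|_2^2,$$
and let $a(\tau)$ be the right side of (11) for $\rho=1$ near $\Theta$. We have $\liminf a_n\ge a$, and Step 3 gives $\int\tau^{k-1}a_n\to\int\tau^{k-1}a$. By Scheffé's argument, $a_n\to a$ in $L^1(\tau^{k-1}d\tau)$.

For $\tau\le1$ we have $\varphi_{2h^2\tau}\le\tau^{-d/2}\varphi_{2h^2}$. Since $G_n$ is positive,

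$$\|G_n*\varphi_{h^2\tau}\|_2^2\le\tau^{-d/2}\|G_n*\varphi_{h^2}\|_2^2\lesssim\tau^{-d/2}\big(\|g_0\|_2^2+\|v_n\|_{-k}^2\big).$$

So $a_n(\tau)\lesssim\tau^{-d/2}$ on $(0,1]$. For $d/2<s\le k$, (10) now yields
$$h^{-2s}\|G_n-G_0\|_{-s}^2\to\int_\Theta V_s(x)\,dx.$$
The limit is at least $c_s$ by Lemma 2. It is at most a constant that does not depend on the sequence, because $\|v_n\|^2_{-k}\to c_k$. Where $g_0=0$ we have $\mu=0$ and $V_s=0$. So in the sharp case Step 3 shows that the limit equals $c_s$. This proves Theorem 3 and, since $q_2=1/720$ for $d=1$, the first limit in Corollary 1.

*Step 5: Wasserstein distance.* Let $d=1$, and let $U$ be the distribution function of $G_n-G_0$, so that $W_1(G_n,G_0)=\int_\Theta|U|$. We have $|\hat U(t)|=|\hat G_n(t)-\hat G_0(t)|/|t|$, which is $O(h^k)$ for $|t|\le1$. Hence $\|U\|_2\lesssim h$ by Step 4 with $s=1$. Similarly, the bound on $\|v_n\|_{-k}$ gives
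$$\|U*\varphi_{h^2\tau}\|_2\lesssim h\tau^{-(k-1)/2}+h^k.$$

Put $\omega_\tau(z)=1_{\{z\le0\}}-\int_{-\infty}^{-z}\varphi_\tau$, which has integral zero. Then

$$h^{-1}(U-U*\varphi_{h^2\tau})(x)=\mu_{n,x}(\omega_\tau)+o(1)\quad\text{for almost every }x.$$

The left side is bounded in $L^2$. It converges in law to $\mu(\omega_\tau)$, since $\mu(\{0\})=0$ almost surely. So its $L^1(\Theta)$ norm tends to $\int_\Theta\mathbb E_x|\mu(\omega_\tau)|\,dx$.

By Step 3, $\mu$ is a uniformly translated lattice with spacing $1/\lambda$ and weights $g_0/\lambda$. Thus $\mu(\omega_\tau)$ is the value of a centred sawtooth with jumps $g_0/\lambda$, minus that of its Gaussian smoothing. Its mean absolute value is at most $g_0/\lambda$ and tends to $g_0/(4\lambda)$ as $\tau\to\infty$. This proves the second limit in Corollary 1. ☐

It remains to connect $\Phi_n$ with the posterior. We begin with two rough prior mass bounds.

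**Lemma 5.** *Let* $G\sim\mathfrak D_{\gamma/2}$. *Let* $A_1,\dots,A_J$ *be disjoint sets with* $\gamma(A_j)\ge p$, *let* $(w_j)$ *be a probability vector, and let* $0<3J\tau\le\eta\le1$. *With probability at least* $\tau^M(cp\eta)^J$, *where* $c>0$ *depends only on* $M$,

$$G=\sum_j(1+\eta_j)w_j\,G(\cdot\mid A_j)+G',\qquad|\eta_j|\le2\eta,\quad G'\ge0,\quad G'(\Theta)\le3J\tau .$$

*Proof.* Let $A_0$ be the rest of $\Theta$. Write $G(A_j)=Z_j/\sum_iZ_i$, with independent gamma variables of shapes $a_j=\gamma(A_j)/2$. The representation holds if $Z_0\le\tau$ and $Z_j/(w_j+\tau)\in[1,1+\eta]$ for all $j\ge1$. The first event has probability at least $e^{-1}\tau^{a_0}/\Gamma(a_0+1)$. The $j$th has probability at least $\tau^{a_j}e^{-2(w_j+\tau)}a_j\log(1+\eta)/\Gamma(a_j+1)$. Multiply these bounds. ☐

Let $\mathcal P_m$ be the polynomials of degree at most $m$. The Bramble–Hilbert lemma [10] and Sobolev embedding give, for a cube $Q$ of side $\ell_Q$,

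$$\inf_{p\in\mathcal P_m}\sup_Q\big(|f-p|+\ell_Q|\nabla(f-p)|\big)\lesssim\ell_Q^{k-d/2}|f|_{H^k(Q)} .$$

The squared seminorms on the right sum to $O(\|f\|_{H^k}^2)$ over any family of cubes with bounded overlap. For such a family, let $e_Q$ be signed measures on $Q$ that annihilate $\mathcal P_m$ and satisfy $|e_Q(f)|\le c_Q\sup_Q(|f|+\ell_Q|\nabla f|)$. Duality and Cauchy–Schwarz give

$$\Big\|\sum_Qe_Q\Big\|_{-k}^2\lesssim\sum_Q\ell_Q^{2k-d}c_Q^2. \tag{12}$$

Let $G_{\rm s}$ be the singular part of $G_0$.

**Lemma 6.** *There are* $C<\infty$ *and* $\epsilon_J\to0$ *with the following property. For large* $J$ *and every measure* $R\ge G_{\rm s}$ *on* $\Theta$ *with* $0<R(\Theta)\le1$, *a draw* $G\sim\mathfrak D_{\gamma/2}$ *satisfies*

$$\|R(\Theta)G-R\|_{-k}\le\big(C\,(R-G_{\rm s})(\Theta)+\epsilon_J\big)J^{-k/d}$$

*with probability at least* $e^{-CJ\log J}$.

*Proof.* We use the partition of Birman and Solomjak [3]. Given a measure $R'$ on $\Theta$ and $t>0$, subdivide $\Theta$ dyadically, splitting $Q$ whenever $\ell_Q^{2k-d}R'(Q)>t$. The number of cubes split at level $j$ is
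$$\lesssim\min\{2^{jd},\,2^{-j(2k-d)}R'(\Theta)/t\}.$$
So there are $\lesssim1+(R'(\Theta)/t)^{d/(2k)}$ final cubes. On each, Carathéodory's theorem replaces $R'$ by a positive measure with boundedly many atoms and the same moments up to degree $m$. By (12), the squared error is $\lesssim tR'(\Theta)$. Hence $J$ atoms achieve error $\lesssim R'(\Theta)J^{-k/d}$.

If $R'$ is carried by a fixed compact null set, $2^{jd}$ improves to $o(2^{jd})$, and the error to $o(J^{-k/d})$. The same then holds for $G_{\rm s}$, which has this form up to an arbitrarily small mass. Give $\lfloor J/2\rfloor$ atoms to each of $G_{\rm s}$ and $R-G_{\rm s}$. We obtain a measure $R_J$ with the mass of $R$ and the stated accuracy.

Now take $\eta=J^{-1-k/d}$ and $\tau=\eta/(3J)$, and divide $\Theta$ into cubes of side $\asymp\eta$. Apply Lemma 5 to the cubes charged by $R_J$. With probability at least $e^{-CJ\log J}$ we have $W_1(G,R_J/R(\Theta))\lesssim\eta=o(J^{-k/d})$. ☐

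For the exact constant, we place almost all atoms only roughly, at a cost of $\log N$ each. A few precisely placed atoms then cancel the resulting low-frequency error.

**Lemma 7.** *There is* $C<\infty$ *such that, for every* $\delta\in(0,1)$, *there are measurable sets* $\mathcal A_n$ *with*

$$\limsup\Big[h^{-2k}\sup_{G\in\mathcal A_n}\mathrm{KL}(G)-\frac{\log\mathfrak D_\gamma(\mathcal A_n)}{N\log n}\Big]\le\Phi^*+C\delta .$$

*Proof.* We choose $\kappa>0$ small given $\delta$, then the objects below, and $\eta>0$ last. Implied constants do not depend on $\eta$ or $n$.

*Step 1: a reference configuration.* Take a probability measure $\mu$ on the torus with $L$ atoms and $L^{2k/d}\mathcal E_k(\mu)\le(1+\delta)q$, and extend it periodically. Let $\chi$ be the $(m+1)$-fold convolution of $1_{[0,1]^d}$. Its integer translates sum to one, and $\hat\chi$ vanishes to order $m+1$ on $2\pi\mathbb Z^d\setminus\{0\}$ (the Strang–Fix conditions). So the periodization of $p\chi$ is constant for $p\in\mathcal P_m$. Hence $w=\chi\cdot(\mu-\mathrm{Leb})$ annihilates $\mathcal P_m$. Also $\hat w(2\pi z)=\hat\mu(2\pi z)$ for $z\ne0$.

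Choose finitely many disjoint compact sets $E_i$ of positive measure in the interior of $\Theta$, and constants $b_i>0$, such that

$$g_0\ge b_i\text{ on }E_i,\qquad\sum_i b_i|E_i|\ge\int g_0-\kappa,\qquad\max_{E_i}f_{0Y}\le(1+\delta)\min_{E_i}f_{0Y}.$$

Put $A_i=B^2qb_i^2/\max_{E_i}f_{0Y}$ and $y_i=y_{A_i}$, so that $y_i\le\lambda$ on $E_i$. Define

$$\ell_i=h(L/y_i)^{1/d},\quad\mu_i=\ell_i^d\mu(\cdot/\ell_i),\quad\chi_{iz}=\chi(\cdot/\ell_i-z),\quad Q_{iz}=\ell_i(z+[-1,m+2]^d).$$

Call $(i,z)$ *good* if $|Q_{iz}\setminus E_i|\le\eta|Q_{iz}|$. Sums indexed by $z$ or $(i,z)$ run over good pairs unless another range is shown. Good cubes lie within $O(h)$ of $E_i$. By Lebesgue's density theorem, the union $E_{i,n}$ of the good cells $\ell_i(z+[0,1)^d)$ satisfies $|E_{i,n}\triangle E_i|\to0$. Set

$$G^*=(1-\kappa)\sum_{i,z}b_i\chi_{iz}\mu_i,\qquad u_i=b_i\sum_z\chi_{iz}(\mu_i-\mathrm{Leb}),\qquad u=\sum_iu_i .$$

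The measure $G^*$ has at most $(\sum_iy_i|E_i|+o(1))N$ atoms, at mutual distances $\gtrsim h$. Its mass $M^*$ tends to $(1-\kappa)\sum_ib_i|E_i|\in(0,1)$.

With $T_i(\xi)=\sum_ze^{\sqrt{-1}\,z\cdot\xi}$, we have $\hat u_i(t)=b_i\ell_i^d\hat w(\ell_it)T_i(\ell_it)$. Hence

$$\|u_i\|_{-k}^2\le b_i^2\ell_i^{2k}\int_{[-\pi,\pi]^d}\Xi(\xi)\,\frac{\ell_i^d|T_i(\xi)|^2}{(2\pi)^d}\,d\xi,\qquad\Xi(\xi)=\sum_{j\in\mathbb Z^d}\frac{|\hat w(\xi+2\pi j)|^2}{|\xi+2\pi j|^{2k}} .$$

The function $\Xi$ is continuous and periodic, because $\hat w$ is bounded and is $O(|\xi|^{m+1})$ at zero. Moreover $\Xi(0)=\mathcal E_k(\mu)$. The integrating measure has Fourier coefficients $|E_{i,n}\cap(E_{i,n}+\ell_ij)|\to|E_i|$, so it converges to $|E_i|\delta_0$. Therefore
$$\limsup h^{-2k}\|u_i\|_{-k}^2\le(1+\delta)qb_i^2y_i^{-2k/d}|E_i|.$$

The same calculation gives $\|u\|_{-k-1}=O(h^{k+1})$, so $h^{-k}u\to0$ weakly. Apply Lemma 1, with cutoffs that separate the sets $E_i$, to obtain

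$$\limsup h^{-2k}I(u)\le(1+\delta)^2\sum_iA_iy_i^{-2k/d}|E_i|. \tag{13}$$

*Step 2: rough placement.* Write $G=\beta G_1+(1-\beta)G_2$, where $G_1,G_2\sim\mathfrak D_{\gamma/2}$ and $\beta\sim\mathrm{Beta}(M/2,M/2)$ are independent. Apply Lemma 5 to $G_1$, with the balls $D_j$ of radius $\eta h$ around the atoms $x_j$ of $G^*$, the weights of $G^*/M^*$, and $\tau=n^{-2}$. With probability at least

$$\exp\Big\{-\Big(r\sum_iy_i|E_i|+o(1)\Big)N\log n\Big\}, \tag{14}$$

we have $M^*G_1=\Psi G^*+O(1/n)$ in total variation. Here $\Psi$ is the linear map that sends $\delta_{x_j}$ to $(1+\eta_j)G_1(\cdot\mid D_j)$.

*Step 3: correction.* Fix such a $G_1$. For good $(i,z)$, the signed measure

$$e'_{iz}=\Psi(\chi_{iz}\mu_i)-\chi_{iz}\mu_i+\chi_{iz}1_{E_i^c}\mathrm{Leb}$$

is carried by $Q_{iz}$ and satisfies $|e'_{iz}(f)|\lesssim\eta h^d\sup_{Q_{iz}}(|f|+h|\nabla f|)$.

After rescaling, the Gram matrix of $\mathcal P_m$ for the weight $\chi_{iz}1_{E_i}$ is within $O(\eta)$ of the fixed positive definite Gram matrix for $\chi$. So there is $p_{iz}\in\mathcal P_m$, with $\sup_{Q_{iz}}|p_{iz}|\lesssim\eta$, such that
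$$e_{iz}=e'_{iz}+p_{iz}\chi_{iz}1_{E_i}\mathrm{Leb}$$
annihilates $\mathcal P_m$. By (12), $\|\sum_{i,z} b_ie_{iz}\|_{-k}\lesssim\eta h^k$. Define

$$R=G_0-(1-\kappa)\sum_{i,z}b_i(1-p_{iz})\chi_{iz}1_{E_i}\mathrm{Leb}.$$

For small $\eta$ we have $|p_{iz}|\le\kappa$ on $Q_{iz}$, and hence $R\ge G_{\rm s}$. By construction,

$$\Psi G^*+R-G_0=(1-\kappa)\Big(u+\sum_{i,z}b_ie_{iz}\Big).$$

The right side has mass zero. So $R(\Theta)=1-M^*+O(1/n)$, and $(R-G_{\rm s})(\Theta)\le3\kappa$ for large $n$.

Apply Lemma 6 to $G_2$ with $J=\lfloor\delta N\rfloor$, and require $|\beta-M^*|\le1/n$. Given $G_1$, these events have probability at least $e^{-C\delta N\log n}$. If $\kappa\delta^{-k/d}$ and then $\eta$ are small enough, they force $G$ into

$$\mathcal A_n=\{G:\|G-G_0-(1-\kappa)u\|_{-k}\le\delta h^k\}.$$

By Lemma 1, (5), (13), (14) and (2), the upper limit in the statement is at most

$$\sum_i|E_i|\big(\tfrac12A_iy_i^{-2k/d}+ry_i\big)+C\delta=\frac d{2k}\sum_iy_i|E_i|+C\delta\le\Phi^*+C\delta.\qquad ☐$$

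**Lemma 8.** *Theorem 1(iii) holds. For every* $\delta>0$, *the posterior probability that* $\Phi_n(G,S_n)\le\Phi^*+\delta$ *and* $G(\Theta\setminus S_n)\le\delta$ *tends to one in probability.*

*Proof.* Let $L_n(G)=\sum_i\log(f_Y/f_{0Y})(Y_i)$.

*Step 1: the denominator.* As in [13], apply Jensen's inequality to the prior conditioned on the set $\mathcal A_n$ of Lemma 7. The average of $L_n$ over this set has mean at least $-n\sup_{\mathcal A_n}\mathrm{KL}$. Its variance is $O(N\log n)$, by (3) and Lemma 1. Since $\delta$ in Lemma 7 is arbitrary,

$$\log\int e^{L_n}d\mathfrak D_\gamma\ge-(\Phi^*+o_P(1))N\log n. \tag{15}$$

*Step 2: the price of atoms.* Let $S(G)$ be the smallest set of heaviest atoms with total mass at least $1-n^{-2}$. In the stick-breaking construction, the mass left after $j$ sticks is $e^{-\Gamma_j/M}$, with $\Gamma_j$ a standard gamma variable of shape $j$. Using $j!\ge(j/e)^j$ and $j\log(j/N)\ge-N$, we get, uniformly in $j$,

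$$\mathfrak D_\gamma(\#S(G)>j)\le\frac{(2M\log n)^j}{j!}\le\exp\{N-(r-o(1))j\log n\}. \tag{16}$$

Fix $A$ with $rA>\Phi^*+2$, and let $\mathcal G_n=\{\#S(G)\le AN\}$. Since $\mathbb Ee^{L_n(G)}=1$, Markov's inequality shows that $\int_{\mathcal G_n^c}e^{L_n}d\mathfrak D_\gamma\le e^{-(\Phi^*+1)N\log n}$ with probability tending to one.

*Step 3: the random term.* Put $Z(G)=L_n(G)+n\mathrm{KL}(G)$. By Bernstein's inequality, (3) and Lemma 1, for fixed $G,G'$ and with probability at least $1-2e^{-x}$,

$$|Z(G)-Z(G')|\lesssim\|G-G'\|_{-k}\sqrt{nx}+W_1(G,G')\,x. \tag{17}$$

We use two nets. Rounding locations and weights gives a $1/n$-net of $\mathcal G_n$ for $W_1$, with logarithmic size $O(N\log n)$. By (3), passing to this fine net changes $L_n$ and $n\mathrm{KL}$ by $O(1)$.

On a ball, the entropy numbers of the Besov embedding $B^0_{1,\infty}\to H^{-k}$ are of order $j^{-k/d}$ when $k>d/2$ [11, Sect. 3.3]. Probability measures are bounded in $B^0_{1,\infty}$. So, for each $\eta>0$, those on $\Theta$ have a coarse $\eta h^k$-net for $\|\cdot\|_{-k}$ with logarithmic size at most $C_\eta N$.

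Apply (17) with $x=2C_\eta N$ to each coarse point and $G_0$. Then apply it to each fine point and its nearest coarse point, with $x$ a large fixed multiple of $N\log n$. For the latter pairs $W_1\to0$ uniformly. By a union bound, with probability tending to one,

$$|Z(G)|\le C\eta\,\big(n\mathrm{KL}(G)+N\log n\big)\quad\text{for all }G\in\mathcal G_n,$$

where $C$ does not depend on $\eta$.

Now split $\mathcal G_n$ according to the value of $\#S(G)$ and use (16). Uniformly over measurable sets $\mathcal B$,

$$\frac{1}{N\log n}\log\int_{\mathcal B}e^{L_n}d\mathfrak D_\gamma\le-\min\Big\{\inf_{G\in\mathcal B}\Phi_n(G,S(G)),\ \Phi^*+1\Big\}+o_P(1).$$

For $\mathcal B$ the whole space, the infimum is at least $\Phi^*-o(1)$ by Lemma 4. With (15) this proves Theorem 1(iii). For $\mathcal B=\{\Phi_n(G,S(G))>\Phi^*+\delta\}$, comparison with (15) shows that the posterior mass of $\mathcal B$ tends to zero.

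*Step 4: from atoms to clusters.* Given $G$ and the data, the $\theta_i$ are independent. By (3), $\theta_i=x$ has probability $G(\{x\})K(Y_i-x)/f_Y(Y_i)\asymp G(\{x\})$. So $S_n\subset S(G)$ except with conditional probability $O(1/n)$, and in that case $\Phi_n(G,S_n)\le\Phi_n(G,S(G))$. For $G\in\mathcal G_n$, the conditional mean of $G(\Theta\setminus S_n)$ is at most

$$n^{-2}+\sum_{x\in S(G)}G(\{x\})e^{-cnG(\{x\})}\lesssim N/n\to0.\qquad ☐$$

*Proof of Theorems 1–3 and Corollary 1.* Theorem 1(iii) is part of Lemma 8, and the value of $q_s$ is given by Lemma 3. By Lemma 8 there is a sequence $\delta_n\to0$ such that the posterior concentrates on the deterministic sets

$$\{(G,S):\ \Phi_n(G,S)\le\Phi^*+\delta_n,\ \ G(\Theta\setminus S)\le\delta_n\}.$$

Lemma 4 applies to every sequence chosen from these sets, so its conclusions hold uniformly over them. ☐
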